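\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\I}{\mathcal I}

\begin{document}

\title[A Gap-Independent Jacobi Method]{A Gap-Independent Jacobi Method for Dual Quaternion Hermitian Matrices in Exact Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic three-step Jacobi method that computes all eigenpairs of an arbitrary $n\times n$ dual quaternion Hermitian matrix. It works in exact real arithmetic with rational constants, square roots and exact comparisons. After $O(n^3)$ preliminary operations, it needs $O(n^2(\log n+\log\log(1/\eta)))$ rotations to approximate the standard and dual parts of all eigenvalues, and a unitary matrix of eigenvectors, with normwise relative error $\eta$. The order and the multiplicities of the eigenvalues are found exactly. Neither the error bound nor the cost bound involves a spectral gap. The earlier error bound of Chen and Zhang for the dual parts requires separated standard parts, and their iteration bound grows like $n^2\log(1/\eta)$. A variant of our method takes $O(n^3+n^2\log\log(1/\eta))$ operations in total. For each fixed $n\ge3$, the order $\log\log(1/\eta)$ is optimal in this model.
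\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Dual quaternions describe rigid motions, and Hermitian matrices over them arise as adjacency and Laplacian matrices in multi-agent formation control \cite{QC,QWL}. Qi and Luo \cite{QL} proved that such a matrix $\hat Q=Q_{st}+Q_\I\varepsilon$ is unitarily diagonalizable and that its $n$ eigenvalues are dual numbers. Their standard parts are the eigenvalues of $Q_{st}$. Their dual parts are the eigenvalues of the compressions of $Q_\I$ to the eigenspaces of $Q_{st}$. The dual parts can therefore jump when two eigenvalues of $Q_{st}$ meet, and this is the main obstacle to computing them.

A power method \cite{CQ}, a Rayleigh quotient iteration \cite{DWD} and Jacobi methods \cite{CZ,DLW} have been proposed for this problem. The closest work to ours is the three-step Jacobi method of Chen and Zhang \cite{CZ}. It nearly diagonalizes $Q_{st}$ with a tolerance $\eta$, groups the diagonal entries that are close, and then treats $Q_\I$ between and within the groups. Their Theorem~3.6 bounds the number of iterations by a quantity that grows like $n^2\log(1/\eta)$, and bounds the remaining off-diagonal entries with constants that involve reciprocal gaps. Their Theorem~3.10 bounds the error in the dual parts of the eigenvalues by $\eta+n^{-2}\|Q_\I\|_F\,\eta^\nu$, where $0<\nu<1$. It assumes that all $n$ standard parts are at least $12n^2\eta^{1-\nu}$ apart. Without a separation hypothesis, the error of that method can equal $\|Q_\I\|_2$ however small $\eta$ is; see Section~\ref{ex:close}. The supplement matrix method of Qi and Cui \cite{QC}, the adjoint matrix method of \cite{CZ2} and the reduction in \cite[Section~6.4]{Gu} allow repeated standard parts. They start from an eigendecomposition of the standard part, in which one must still decide which eigenvalues are equal.

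Our objective is to remove the gaps from both the error and the cost. For every $\hat Q$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$, we compute a unitary dual quaternion matrix $\hat J$ such that
\begin{gather*}
\hat J^*\hat Q\hat J=\diag(\hat\lambda_1,\dots,\hat\lambda_n)+E_{st}+E_\I\varepsilon,\\
\|E_{st}\|_F\le\eta\|Q_{st}\|_2,\qquad \|E_\I\|_F\le\eta\|Q_\I\|_2 .
\end{gather*}
Moreover, $\hat J$ is close to a matrix of exact eigenvectors, and all multiplicities are determined. This takes $O(n^3)$ preliminary operations and $O(n^2(\log n+\log\log(1/\eta)))$ Jacobi rotations (Theorem~\ref{thm:main}). With a different last step, the total is $O(n^3+n^2\log\log(1/\eta))$ operations (Corollary~\ref{cor:fast}). As in \cite{CZ}, the analysis is in exact arithmetic. Our method also uses exact zero tests, and we claim no floating-point stability for it.

Such a bound cannot be reached by running an eigensolver until it resolves the eigenvalues of $Q_{st}$. Already for $n=6$, no bounded number of operations approximates them to within their smallest gap (Theorem~\ref{thm:lower}). We therefore begin with the dual part, and make it commute with the standard part by a finite computation. We then construct a polynomial preconditioner that keeps the joint eigenspaces and moves the distinct eigenvalues to points of $(-1,1)$ at least $1/(2n)$ apart (Theorem~\ref{thm:sep}). This construction is the main new ingredient. The Jacobi rotations are computed from the preconditioned matrix.

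For ordinary matrices, Pan and Chen \cite{PC} approximate eigenvalues at a cost that is doubly logarithmic in the accuracy. Armentano et al.\ \cite{ABBCS} obtain forward approximations of eigenpairs in average polynomial time. Diakonikolas, Tzamos and Kane \cite{DTK} give a strongly polynomial approximate eigendecomposition of a positive semidefinite matrix, with a multiplicative guarantee on its quadratic form. We know of no earlier worst-case bound for the forward approximation of eigenvectors that is independent of the gaps, even when $Q_\I=0$. Several of our tools are classical. Splitting a spectrum with the sign function is a standard technique \cite{BD}. Lemma~\ref{lem:sign} adapts the finite termination of the optimally scaled Newton iteration \cite{Ba,KL}, and Lemma~\ref{lem:sweep} follows the usual proofs of quadratic convergence of Jacobi's method \cite{vK,Wi}.

Section~\ref{prelim} fixes the notation and the model of computation. Section~\ref{method} develops the algorithm and proves the upper and lower bounds. Section~\ref{examples} works out two examples, and Section~\ref{final} concludes.

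\section{Preliminaries}\label{prelim}

\subsection{Dual quaternion matrices}

The symbol $\varepsilon$ commutes with all quaternions and satisfies $\varepsilon^2=0$. A {\bf dual number} is $\alpha+\beta\varepsilon$ with $\alpha,\beta\in\mathbb R$. Dual numbers are ordered lexicographically, with $\alpha$ compared first. For a quaternion matrix, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Throughout, $n\ge2$.

\begin{definition}
A {\bf dual quaternion matrix} is $\hat Q=Q_{st}+Q_\I\varepsilon$, where the standard part $Q_{st}$ and the dual part $Q_\I$ are quaternion matrices. Put $\hat Q^*=Q_{st}^*+Q_\I^*\varepsilon$. A square matrix $\hat Q$ is {\bf Hermitian} if $\hat Q^*=\hat Q$, and {\bf unitary} if $\hat Q^*\hat Q=I$. We write $\mathbb H^n$ and $\hat{\mathbb H}^n$ for the quaternion and the dual quaternion Hermitian matrices of order $n$.
\end{definition}

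\begin{proposition}[{\cite[Theorem 4.1]{QL}}]
For each $\hat Q\in\hat{\mathbb H}^n$ there are a unitary $\hat V$ and dual numbers $\hat\lambda_1\ge\dots\ge\hat\lambda_n$, the eigenvalues of $\hat Q$, such that $\hat V^*\hat Q\hat V=\diag(\hat\lambda_1,\dots,\hat\lambda_n)$.
\end{proposition}

The list does not depend on $\hat V$. Indeed, write $\hat V=V(I+Y\varepsilon)$ with $V$ unitary and $Y^*=-Y$. The standard part of $\hat V^*\hat Q\hat V$ is $\Lambda=V^*Q_{st}V$, and its dual part is $V^*Q_\I V+\Lambda Y-Y\Lambda$. The commutator vanishes on the diagonal blocks given by equal entries of $\Lambda$. So the dual parts are the eigenvalues of the compressions of $Q_\I$ to the eigenspaces of $Q_{st}$. In particular, their absolute values are at most $\|Q_\I\|_2$.

\begin{proposition}[Hoffman--Wielandt \cite{HW}]\label{prop:HW}
If $H$ and $H'$ are real symmetric, with eigenvalues $\mu_i$ and $\mu_i'$ in nonincreasing order, then $\sum_i(\mu_i-\mu_i')^2\le\|H-H'\|_F^2$.
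\end{proposition}

\begin{definition}
Let $H=(h_{ij})$ be real symmetric, and let $\off(H)$ be the Frobenius norm of its off-diagonal part. The {\bf Jacobi rotation} at $(i,j)$ replaces $H$ by $L^THL$, where $L$ is a rotation in the $(i,j)$ plane that annihilates $h_{ij}$ and has angle $|\zeta|\le\pi/4$. If $h_{ij}=0$, we take $L=I$.
\end{definition}

This rotation lowers $\off(H)^2$ by $2h_{ij}^2$ and moves each diagonal entry by at most $|h_{ij}|$. If $h_{ii}\ne h_{jj}$, then $|\zeta|\le\frac12|\tan2\zeta|=|h_{ij}|/|h_{ii}-h_{jj}|$.

\subsection{Operations and real polynomials}\label{model}

An {\bf operation} is an exact addition, subtraction, multiplication, division or comparison of real numbers, or the square root of a nonnegative number. Algorithms are deterministic and start from their input and the constants $0$ and $1$. The accuracy is $\eta=2^{-b}$, where the integer $b\ge2$ is part of the input. We use the following known facts.

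\begin{proposition}\label{prop:tools}\leavevmode
\begin{itemize}
\item[(i)] For $A\in\mathbb H^n$, a unitary $U$ such that $U^*AU$ is real symmetric tridiagonal can be found in $O(n^3)$ operations. If $A$ is real, $U$ can be taken real.
\item[(ii)] Remainder sequences, greatest common divisors and resultants of real polynomials of degree $O(p)$ cost $O(p^2)$ operations. A product or an inverse modulo a polynomial of degree $p\ge2$ costs $O(p\log^3p)$ operations.
\item[(iii)] Let $\psi$ and $f$ be real polynomials, with $\deg\psi\ge1$ and $f\ne0$. Put $R_0=\psi$, $R_1=\psi'f$ and $R_{j+1}=-\operatorname{rem}(R_{j-1},R_j)$, up to the last nonzero term. Let $\operatorname{Var}(u)$ count the sign changes in $R_0(u),R_1(u),\dots$, ignoring zeros. If $u<v$ are not roots of $\psi$, then $\operatorname{Var}(u)-\operatorname{Var}(v)$ is the sum of $\sgn f$ over the distinct roots of $\psi$ in $(u,v)$.
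\item[(iv)] If all roots of a nonzero real polynomial are real, then the number of its positive roots, with multiplicity, equals the number of sign changes in its coefficients.
\end{itemize}
\end{proposition}

Part (i) is Householder reduction followed by a diagonal unitary scaling; see \cite{BBM}. For (ii), see \cite{GG}. Parts (iii) and (iv) are the Sturm--Tarski theorem and Descartes' rule \cite[Section~2.2]{BPR}. The characteristic polynomial $\chi$ of a real symmetric tridiagonal matrix satisfies a three-term recurrence. Hence its minimal polynomial $\chi/\gcd(\chi,\chi')$ costs $O(n^2)$ operations.

Let $m$ be monic, with simple real roots $\alpha_1,\dots,\alpha_d$ and no others. Define
\begin{equation}\label{eq:g}
g(m)=\frac{|\operatorname{Res}(m,m')|^{1/2}}{R^{d^2}},\qquad R=1+2\Big(\sum_i\alpha_i^2\Big)^{1/2}.
\end{equation}
This positive number is computed from the coefficients in $O(d^2)$ operations. The numerator is $\prod_{i<j}|\alpha_i-\alpha_j|$, and each factor is at most $R$. Thus $|\alpha_i-\alpha_j|\ge g(m)$ for $i\ne j$. The size of $g(m)$ will not enter any of our bounds.

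\section{The Preconditioned Jacobi Eigenvalue Algorithm}\label{method}

We first reduce the dual eigenproblem exactly to that of one quaternion Hermitian matrix. We then open the gaps of that matrix and diagonalize the result. Lower bounds close the section.

\subsection{Exact elimination in the dual part}

The second step of \cite[Algorithm~3]{CZ} divides by differences of computed standard eigenvalues. The next proposition performs the same elimination without computing any eigenvalue. It rests on the divided difference formula for the derivative of a matrix polynomial; compare \cite[Chapter~3]{Hi}.

\begin{proposition}\label{prop:elim}
Let $A$ be real symmetric tridiagonal, with minimal polynomial $m(t)=t^d+c_1t^{d-1}+\dots+c_d$, and let $B\in\mathbb H^n$. Put $Z_0=B$, $Y_0=F_0=0$ and, for $1\le k\le d$,
\[
Z_k=Z_{k-1}A+c_kB,\qquad Y_k=AY_{k-1}+Z_{k-1},\qquad F_k=AF_{k-1}+Y_{k-1}.
\]
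Define
\[
C=m'(A)^{-1}Y_d,\qquad M=m'(A)^{-1}F_d,\qquad X=\tfrac12(M^*-M).
\]
Then $C\in\mathbb H^n$, $AC=CA$, the matrix $I+X\varepsilon$ is unitary, and
\begin{equation}\label{eq:elim}
(I+X\varepsilon)^*(A+B\varepsilon)(I+X\varepsilon)=A+C\varepsilon .
\end{equation}
Computing $C$ and $X$ takes $O(n^3)$ operations.
\end{proposition}

\begin{proof}
Let $A=\sum_{i=1}^d\alpha_iP_i$ be the spectral decomposition, and put $B_{ij}=P_iBP_j$. Let $m_0=1$ and $m_k(t)=tm_{k-1}(t)+c_k$, so that $m_d=m$. The divided differences of these polynomials satisfy
\begin{align*}
m_k[x,y]&=x\,m_{k-1}[x,y]+m_{k-1}(y),\\
m_k[x,x,y]&=x\,m_{k-1}[x,x,y]+m_{k-1}[x,y].
\end{align*}
By induction on $k$,
\begin{gather*}
P_iZ_kP_j=m_k(\alpha_j)B_{ij},\qquad P_iY_kP_j=m_k[\alpha_i,\alpha_j]B_{ij},\\
P_iF_kP_j=m_k[\alpha_i,\alpha_i,\alpha_j]B_{ij}.
\end{gather*}
For $i\ne j$ we have $m[\alpha_i,\alpha_j]=0$ and $m[\alpha_i,\alpha_i,\alpha_j]=m'(\alpha_i)/(\alpha_i-\alpha_j)$. For $i=j$ the two values are $m'(\alpha_i)\ne0$ and $m''(\alpha_i)/2$. Hence
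\[
C=\sum_iB_{ii},\qquad
M=\sum_{i\ne j}\frac{B_{ij}}{\alpha_i-\alpha_j}+\sum_i\frac{m''(\alpha_i)}{2m'(\alpha_i)}B_{ii}.
\]
So $C$ is Hermitian and commutes with $A$. The first sum in $M$ is skew-Hermitian and the second is Hermitian, which gives
\begin{equation}\label{eq:X}
X=\sum_{i\ne j}\frac{B_{ij}}{\alpha_j-\alpha_i}.
\end{equation}
Thus $X^*=-X$ and $B+AX-XA=C$. This proves unitarity and \eqref{eq:elim}.

A multiplication by $A$ costs $O(n^2)$ operations. So the recurrences and Horner's rule for $m'(A)$ cost $O(n^3)$, as do the remaining inverse and products.
\end{proof}

\begin{proposition}\label{prop:merge}
With $A$, $C$ and $m$ as above, let
\begin{equation}\label{eq:G}
G=A+\tau C,\qquad \tau=\frac{g(m)}{1+2\|C\|_F}.
\end{equation}
Let $V$ be a unitary quaternion matrix such that $V^*GV$ is diagonal with nonincreasing entries. Then $V^*(A+C\varepsilon)V$ is a diagonal dual number matrix with nonincreasing entries. Two of these entries are equal if and only if the corresponding entries of $V^*GV$ are equal.
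\end{proposition}

\begin{proof}
Since $A$ and $C$ commute, the space is the orthogonal sum of their joint eigenspaces. On the one with eigenvalues $(\alpha,\beta)$, the matrix $G$ acts as $\alpha+\tau\beta$. If two such pairs have $\alpha>\alpha'$, then
\[
(\alpha+\tau\beta)-(\alpha'+\tau\beta')\ge g(m)-2\tau\|C\|_F>0.
\]
The difference is also positive if $\alpha=\alpha'$ and $\beta>\beta'$. So $\alpha+\beta\varepsilon\mapsto\alpha+\tau\beta$ is strictly increasing on the pairs that occur. In particular, the eigenspaces of $G$ are exactly the joint eigenspaces, and the claims follow.
\end{proof}

\subsection{Opening the spectral gaps}\label{gaps}

The gaps of $G$ can be arbitrarily small. In this subsection $\varphi$ is a monic polynomial of degree $p\ge2$, given by its coefficients, with unknown real roots $\theta_1>\dots>\theta_p$. Later it will be the minimal polynomial of $G$.

We compute in the algebra $\mathcal A=\mathbb R[t]/(\varphi)$. An element $x\in\mathcal A$ is stored as a polynomial of degree less than $p$, and we call $x_i=x(\theta_i)$ its {\bf coordinates}. Sums, products and inverses act coordinatewise, although we have no access to a single coordinate. Put
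\[
\|x\|=\Big(\sum_ix_i^2\Big)^{1/2},\qquad \chi_x(s)=\prod_i(s-x_i).
\]
Newton's identities give the power sums of the $\theta_i$ in $O(p^2)$ operations, once and for all. After that, $\sum_ix_i$ costs $O(p)$ operations and $\|x\|$ costs $O(p\log^3p)$. The polynomial $\chi_x$ is obtained from the sums $\sum_ix_i^k$, $k\le p$, in $O(p^2\log^3p)$ operations. Evaluating a polynomial of degree at most $p$ at $x$ has the same cost.

Newton's iteration for the sign function terminates finitely if it is scaled by the exact extreme eigenvalues \cite{Ba,KL}. These are not available to us. The next lemma shows that scaling by $\|\cdot\|$ still gives a step count that is independent of the condition number.

\begin{lemma}\label{lem:sign}
For every invertible $x\in\mathcal A$, one can compute in $O(p^2\log^3p)$ operations an element $\mathcal S(x)\in\mathcal A$ such that $|\mathcal S(x)_i-\sgn x_i|\le16^{-p}$ for all $i$.
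\end{lemma}

\begin{proof}
Define
\[
\mathcal N(x)=\frac{x+x^{-1}}2,\qquad
\mathcal B(x)=\Big(\frac{\|x^{-1}\|}{\|x\|}\Big)^{1/2}x,\qquad
\mathcal S=\mathcal N^{2p}\circ\mathcal B\circ(\mathcal N\circ\mathcal B)^{2p},
\]
where exponents on maps denote iteration. The cost is as claimed. Both $\mathcal N$ and $\mathcal B$ commute with changing the sign of a coordinate, so in the analysis we may assume that all $x_i>0$.

Put $\kappa=\frac12\log p$, $d_i(x)=\log(\max_jx_j/x_i)$ and $D(x)=\max_id_i(x)$. Let $y=\mathcal B(x)$ and $\ell_i=\log y_i$, and let $\ell_+$ and $\ell_-$ be the largest and the smallest $\ell_i$. We have $\|y\|=\|y^{-1}\|$, while
\[
e^{\ell_+}\le\|y\|\le\sqrt p\,e^{\ell_+},\qquad e^{-\ell_-}\le\|y^{-1}\|\le\sqrt p\,e^{-\ell_-}.
\]
Hence $|\ell_++\ell_-|\le\kappa$. Since $D(x)=\ell_+-\ell_-$, the number $\ell=\max_i|\ell_i|$ satisfies
\begin{equation}\label{eq:ell}
\ell\le\min\{\ell_+,-\ell_-\}+\kappa,\qquad \ell\le\tfrac12(D(x)+\kappa).
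\end{equation}
The element $x'=\mathcal N(y)$ has coordinates $\cosh\ell_i$, and $\log\cosh$ is $1$-Lipschitz. Therefore
\begin{equation}\label{eq:fold}
\begin{aligned}
d_i(x')\le\ell-|\ell_i|&\le\min\{\ell_+-\ell_i,\ \ell_i-\ell_-\}+\kappa\\
&=\min\{d_i(x),\ D(x)-d_i(x)\}+\kappa .
\end{aligned}
\end{equation}

We claim that after $k$ applications of $\mathcal N\circ\mathcal B$, at least $\min\{k+1,p\}$ indices have $d_i\le k\kappa$. This is clear for $k=0$. By \eqref{eq:fold}, an index with $d_i\le k\kappa$ has $d_i\le(k+1)\kappa$ after the next step. If $D>k\kappa$, then an index with $d_i=D$ has not been counted yet, and \eqref{eq:fold} gives it $d_i\le\kappa$ after the next step. The claim follows.

Thus $D\le(p-1)\kappa$ after $p-1$ steps. By \eqref{eq:fold} we also have $D(x')\le D(x)/2+\kappa$. After $p+1$ further steps, $D\le2^{-p-1}(p-1)\kappa+2\kappa\le3\kappa$. By \eqref{eq:ell}, the last application of $\mathcal B$ then gives coordinates $y_i\in[1/p,p]$.

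The numbers $q_i=(y_i-1)/(y_i+1)$ now satisfy $|q_i|\le(p-1)/(p+1)\le e^{-2/p}$, and each application of $\mathcal N$ squares them. At the end, $0\le q_i\le\exp(-2\cdot4^p/p)\le e^{-8p}$. The final error is $2q_i/(1-q_i)\le4e^{-8p}\le16^{-p}$.
\end{proof}

To split a spectrum one usually takes the sign of $t-\sigma$, with a shift $\sigma$ between two eigenvalues. We have no such shift. Instead, we use the fact that the derivative of a polynomial alternates in sign along its simple real roots. This halves every cluster at once, however tight it is.

\begin{theorem}\label{thm:sep}
From the coefficients of $\varphi$ one can compute, in $O(p^2\log^4p)$ operations, a real polynomial $h$ of degree less than $p$ such that
\[
|h(\theta_i)|<1\quad\text{for all }i,\qquad |h(\theta_i)-h(\theta_j)|\ge\frac1{2p}\quad\text{for all }i\ne j.
\]
\end{theorem}

\begin{proof}
Let $r=\lceil\log_2p\rceil$ and $z^{(0)}=0\in\mathcal A$. For $k=1,\dots,r$, write $z=z^{(k-1)}$ and compute
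\begin{gather*}
\psi=\frac{\chi_z}{\gcd(\chi_z,\chi_z')},\qquad y=z+\frac{g(\psi)}{1+2\|t\|}\,t,\\
x^{(k)}=\chi_y'(y),\qquad z^{(k)}=z+2^{-k}\mathcal S(x^{(k)}).
\end{gather*}
Set $h=z^{(r)}$. Each round costs $O(p^2\log^3p)$ operations.

Distinct coordinates of $z$ differ by at least $g(\psi)$, and $0<|\theta_i-\theta_j|\le2\|t\|$ for $i\ne j$. So $z_i<z_j$ implies $y_i<y_j$, and all coordinates of $y$ are distinct. Hence the numbers $x_i^{(k)}=\prod_{j\ne i}(y_i-y_j)$ are nonzero, and Lemma~\ref{lem:sign} applies. Their signs alternate when the indices are listed by increasing $y_i$.

Put $w_i^{(k)}=\sum_{l=1}^k2^{-l}\sgn x_i^{(l)}$. Then $|z_i^{(k)}-w_i^{(k)}|\le16^{-p}$. Call two indices $k$-equivalent if their signs agree in the first $k$ rounds. Equivalent indices have the same value of $w^{(k)}$. For inequivalent indices, the values differ by at least $2^{1-k}>1/p$. Since $2\cdot16^{-p}\le1/(2p)$, we obtain
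\begin{equation}\label{eq:classes}
w_i^{(k)}<w_j^{(k)}\quad\Longrightarrow\quad z_j^{(k)}-z_i^{(k)}\ge\frac1{2p}.
\end{equation}
By \eqref{eq:classes} for $k-1$, the members of each $(k-1)$-equivalence class are consecutive in the ordering by the element $y$ of round $k$. The alternating signs therefore split a class of size $c$ into classes of size at most $\lceil c/2\rceil$. After $k$ rounds every class has at most $2^{r-k}$ members. After $r$ rounds the classes are singletons, and \eqref{eq:classes} gives the separation. Finally, $|h(\theta_i)|\le1-2^{-r}+16^{-p}<1$.
\end{proof}

The polynomial $h$ need not preserve the order of the roots. The order can be recovered exactly.

\begin{lemma}\label{lem:order}
Given $\varphi$ and $h$, one can compute in $O(p^3)$ operations numbers $\nu_1,\dots,\nu_p$ such that $|\nu_i-h(\theta_i)|\le1/(8p)$ for all $i$.
\end{lemma}

\begin{proof}
Let $\psi=\chi_h$. From the grid $-1+j/(8p)$, $0\le j\le16p$, delete the roots of $\psi$. By Theorem~\ref{thm:sep}, the endpoints remain and no two neighbors are deleted. The remaining points bound $O(p)$ open intervals of length at most $1/(4p)$. These intervals contain all roots of $\psi$, and each contains at most one.

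The elements $1,h,\dots,h^{p-1}$ form a basis of $\mathcal A$, because the coordinates of $h$ are distinct. So $O(p^3)$ operations give nonzero polynomials $f_1,\dots,f_p$ of degree less than $p$ such that $f_k(h)$ is the $k$th derivative $\varphi^{(k)}$ in $\mathcal A$.

Apply Proposition~\ref{prop:tools}(iii) to $\psi$ and $f_k$. The remainder sequence has $O(p)$ terms, and its quotients $q_j$ have total degree $O(p)$. The recurrence $R_{j+1}=q_jR_j-R_{j-1}$ therefore evaluates the whole sequence at one point in $O(p)$ operations. All intervals and all $k$ together cost $O(p^3)$. Since $f_p=p!$, we learn which intervals contain a root $h(\theta_i)$. For each of them we also learn the signs of $\varphi'(\theta_i),\dots,\varphi^{(p)}(\theta_i)$.

The polynomial $s\mapsto\varphi(\theta_i+s)$ has exactly $i-1$ positive roots. By Proposition~\ref{prop:tools}(iv), these signs determine $i$. Let $\nu_i$ be the midpoint of the interval.
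\end{proof}

\subsection{The algorithm and its convergence}

The preconditioned matrix has large gaps, but it may have multiple eigenvalues. We need the following explicit local estimates.

\begin{lemma}\label{lem:sweep}
Let $H$ be real symmetric of order $n$, with distinct eigenvalues at least $\gamma$ apart, and suppose that $\omega=\off(H)\le\gamma/8$. Let $\Lambda$ be the diagonal matrix whose entry $\Lambda_{ii}$ is the eigenvalue of $H$ nearest to $h_{ii}$.
\begin{itemize}
\item[(i)] We have $|h_{ii}-\Lambda_{ii}|\le\omega$ for all $i$. Moreover, $H=W^T\Lambda W$ for an orthogonal $W$ with $\|W-I\|_F\le2\omega/\gamma$.
\item[(ii)] Apply one Jacobi rotation at each pair $i<j$ with $\Lambda_{ii}\ne\Lambda_{jj}$, in any order. Then all iterates have the same matrix $\Lambda$, and the last iterate $H'$ satisfies $\off(H')\le3n^2\omega^2/\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
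(i) Proposition~\ref{prop:HW} matches the diagonal entries with the eigenvalues, with total squared error at most $\omega^2$. Since $\omega<\gamma/2$, it matches $h_{ii}$ with $\Lambda_{ii}$. So $\Lambda$ has the spectrum of $H$, with multiplicities, and $\|H-\Lambda\|_F\le\sqrt2\,\omega$.

Write $H=W^T\Lambda W$ with $W$ orthogonal, and partition the indices by equal entries of $\Lambda$. We may multiply $W$ on the left by any block diagonal orthogonal matrix. By the polar decomposition, we may thus assume that its diagonal blocks are positive semidefinite. Let $\sigma_1,\dots,\sigma_n\in[0,1]$ be their eigenvalues, and let $W_o$ be the part of $W$ outside these blocks. From $\Lambda W-W\Lambda=W(H-\Lambda)$ we get $\|W_o\|_F\le\sqrt2\,\omega/\gamma$. Hence
\[
\|W-I\|_F^2=2\sum_k(1-\sigma_k)\le2\sum_k(1-\sigma_k^2)=2\|W_o\|_F^2\le4\omega^2/\gamma^2 .
\]

(ii) The quantity $\off$ never increases, so (i) applies to every iterate. A rotation moves a diagonal entry by at most $\omega$. The new entry is within $2\omega\le\gamma/4$ of $\Lambda_{ii}$, and so $\Lambda$ is unchanged.

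All off-diagonal entries have absolute value at most $\omega/\sqrt2$, and $|h_{ii}-h_{jj}|\ge\gamma/2$ at each pivot. So every angle is at most $\sqrt2\,\omega/\gamma$ in absolute value. After an entry has been annihilated, fewer than $2n$ rotations change it. Each of them increases its absolute value by at most $\omega^2/\gamma$. Let $D$ be the block diagonal part of $H'$. Every entry of $H'-D$ is at most $2n\omega^2/\gamma$ in absolute value, so
\[
\|H'-D\|_F\le2n^2\omega^2/\gamma .
\]
Also $\|D-\Lambda\|_F\le\|H'-\Lambda\|_F\le\sqrt2\,\omega<\gamma/2$. Thus the eigenvalues of each block of $D$ are at distance less than $\gamma/2$ from the value of $\Lambda$ on that block. The ordered matching of the spectra of $D$ and $H'$ pairs them with this value. Proposition~\ref{prop:HW} now gives $\|D-\Lambda\|_F\le\|H'-D\|_F$. Therefore $\off(H')\le\sqrt2\,\|H'-D\|_F\le3n^2\omega^2/\gamma$.
\end{proof}

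The method is stated as Algorithm~\ref{alg}. There, to \emph{rotate at} $(i,j)$ means to compute the Jacobi rotation $L$ of $H$ at $(i,j)$ and to set $H:=L^THL$ and $J:=JL$.

\begin{algorithm}[ht]
\footnotesize
\caption{Preconditioned Three-step Jacobi Algorithm}\label{alg}
\begin{algorithmic}
\REQUIRE $\hat Q=Q_{st}+Q_\I\varepsilon\in\hat{\mathbb H}^n$ and an integer $b\ge2$.
\STATE {\bf STEP 1 (exact elimination):}
\STATE Find a unitary $U_1$ with $A=U_1^*Q_{st}U_1$ real tridiagonal. Put $B=U_1^*Q_\I U_1$.
\STATE Compute $C$ and $X$ by Proposition~\ref{prop:elim}, and $G$ by \eqref{eq:G}.
\STATE Find a unitary $U_2$ with $T=U_2^*GU_2$ real tridiagonal. Put $\hat U=U_1(I+X\varepsilon)U_2$.
\STATE {\bf STEP 2 (preconditioning):}
\STATE Compute the minimal polynomial $\varphi$ of $T$ and its degree $p$.
\STATE If $p=1$, return $\hat J=\hat U$ with all labels $a(i)=1$.
\STATE Compute $h$ by Theorem~\ref{thm:sep} and $\nu_1,\dots,\nu_p$ by Lemma~\ref{lem:order}. Put $H=h(T)$ and $J=I$.
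\STATE {\bf STEP 3 (rotations):}
\FOR{$k=1,\dots,\lceil\log_2(12n^4)\rceil$}
\STATE As long as some pair $i<j$ has $|h_{ij}|\ge2^{-k}$, rotate at such a pair.
\ENDFOR
\STATE Give column $i$ of $J$ the label $a(i)$ for which $\nu_{a(i)}$ is nearest to $h_{ii}$.
\FOR{$k=1,\dots,\lceil\log_2b\rceil$}
\STATE Rotate once at each pair $i<j$ with $a(i)\ne a(j)$.
\ENDFOR
\STATE Permute the columns of $J$, with their labels, so that $a(1)\le\dots\le a(n)$.
\ENSURE $\hat J=\hat UJ$, the labels, and the diagonal of $\hat J^*\hat Q\hat J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\hat Q\in\hat{\mathbb H}^n$ be arbitrary, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$. Put $\hat\Lambda=\diag(\hat\lambda_1,\dots,\hat\lambda_n)$ and $\eta=2^{-b}$. In the exact model of Section~\ref{model}, Steps 1 and 2 of Algorithm~\ref{alg} take $O(n^3)$ operations. Step 3 performs at most
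\begin{equation}\label{eq:count}
2n(n-1)\big\lceil\log_2(12n^4)\big\rceil+\frac{n(n-1)}2\Big\lceil\log_2\log_2\frac1\eta\Big\rceil
\end{equation}
rotations, and the total cost is $O(n^3(\log n+\log\log(1/\eta)))$ operations. The output $\hat J$ is unitary and has the following properties.
\begin{itemize}
\item[(i)] $\hat J=\hat VW$, where $\hat V$ is unitary, $\hat V^*\hat Q\hat V=\hat\Lambda$, and $W$ is a real orthogonal matrix with $\|W-I\|_F\le\eta/2$.
\item[(ii)] $\hat J^*\hat Q\hat J=\hat\Lambda+E_{st}+E_\I\varepsilon$, where $\|E_{st}\|_F\le\eta\|Q_{st}\|_2$ and $\|E_\I\|_F\le\eta\|Q_\I\|_2$.
\item[(iii)] $a(i)=a(j)$ if and only if $\hat\lambda_i=\hat\lambda_j$.
\end{itemize}
All implied constants are absolute.
\end{theorem}

\begin{proof}
The cost of Steps 1 and 2 follows from Propositions~\ref{prop:tools} and \ref{prop:elim}, Theorem~\ref{thm:sep} and Lemma~\ref{lem:order}. Here $h(T)$ is evaluated by Horner's rule, in $O(n^3)$ operations. If $p=1$, then $G$ is a scalar matrix, and Propositions~\ref{prop:elim} and \ref{prop:merge} give all claims with $W=I$. Assume that $p\ge2$ and put $\gamma=1/(2p)$. Then $\|H\|_2<1$, and the distinct eigenvalues of $H$ are at least $\gamma\ge1/(2n)$ apart.

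The first loop is a threshold strategy as in \cite{CZ}. When level $k$ begins, all off-diagonal entries are smaller than $2^{1-k}$ in absolute value, so $\off(H)^2<4n(n-1)4^{-k}$. Each rotation at this level lowers $\off(H)^2$ by at least $2\cdot4^{-k}$. So the level has at most $2n(n-1)$ rotations. Adding the second loop gives \eqref{eq:count}. We keep the pairs with $|h_{ij}|\ge2^{-k}$ in a doubly linked list. It is built in $O(n^2)$ operations per level and updated in $O(n)$ per rotation. A rotation itself costs $O(n)$, and the final products cost $O(n^3)$. This proves the total cost.

After the first loop, $\off(H)\le1/(12n^3)$. Hence
\[
u:=3n^2\off(H)/\gamma\le\tfrac12,\qquad \off(H)\le\gamma/24,
\]
and Lemma~\ref{lem:sweep} applies. Suppose that $\Lambda_{ii}=h(\theta_c)$. By Lemma~\ref{lem:order}, $h_{ii}$ is within $\gamma/4+\gamma/24$ of $\nu_c$, and at distance at least $3\gamma/4-\gamma/24$ from every other $\nu_l$. So $a(i)=c$. Each pass of the second loop is therefore the sweep of Lemma~\ref{lem:sweep}(ii), and it replaces $u$ by at most $u^2$. At the end $u\le2^{-b}=\eta$. Lemma~\ref{lem:sweep}(i) gives an orthogonal $W$ with
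\[
J^Th(T)J=W^T\Lambda W,\qquad \Lambda_{ii}=h(\theta_{a(i)}),\qquad \|W-I\|_F\le\frac{2u}{3n^2}\le\frac\eta2 .
\]
These relations persist after the final permutation, if $W$ and $\Lambda$ are conjugated by it.

Put $V=JW^T$, so that $V^Th(T)V=\Lambda$. Since $h$ is injective on the spectrum of $T$, the matrices $T$ and $h(T)$ have the same eigenspaces. Thus
\[
(U_2V)^*G(U_2V)=V^TTV=\diag(\theta_{a(1)},\dots,\theta_{a(n)}),
\]
with nonincreasing entries. Let $\hat V=\hat UV$. By \eqref{eq:elim},
\[
\hat V^*\hat Q\hat V=(U_2V)^*(A+C\varepsilon)(U_2V).
\]
By Proposition~\ref{prop:merge}, this matrix is $\hat\Lambda$, and (iii) holds. Since $\hat J=\hat UJ=\hat VW$, we have (i).

Finally, $\hat J^*\hat Q\hat J=W^T\hat\Lambda W$, and $W$ has no dual part. For every real matrix $D$,
\[
\|W^TDW-D\|_F=\|D(W-I)-(W-I)D\|_F\le\eta\|D\|_2 .
\]
The standard and dual parts of $\hat\Lambda$ have operator norms at most $\|Q_{st}\|_2$ and $\|Q_\I\|_2$. Taking each of them as $D$ gives (ii).
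\end{proof}

\begin{remark}
Property (ii) bounds the off-diagonal entries and the errors of the ordered eigenvalues together. It thus supplies both types of conclusion in \cite[Theorems~3.6 and 3.10]{CZ}, for all matrices. Property (i) is a forward error bound for the eigenvectors:
\[
\|\hat J_{st}-\hat V_{st}\|_F\le\eta/2,\qquad \|\hat J_\I-\hat V_\I\|_F\le(\eta/2)\|\hat V_\I\|_2 .
\]
Here $\|\hat V_\I\|_F=\|X\|_F$ is the smallest value possible for a unitary matrix of eigenvectors. Indeed, if a unitary matrix $(I+Y\varepsilon)V$ diagonalizes $A+B\varepsilon$, then $B+AY-YA$ commutes with $A$. This forces $P_iYP_j=P_iXP_j$ for $i\ne j$, while $P_iXP_i=0$ by \eqref{eq:X}.
\end{remark}

Once the gaps are open, other eigensolvers can replace the rotations. Newton's method and inverse iteration give a smaller operation count.

\begin{corollary}\label{cor:fast}
In the same model, a unitary $\hat J$ and labels with properties {\rm(i)--(iii)} of Theorem~\ref{thm:main} can be computed in $O(n^3+n^2\log\log(1/\eta))$ operations, for every $\hat Q\in\hat{\mathbb H}^n$.
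\end{corollary}

\begin{proof}
Keep Steps 1 and 2, assume that $p\ge2$, and put $\gamma=1/(2p)$. By the last two paragraphs of the preceding proof, it suffices to compute $J=VW$ with the correct labels, where $V$ is an orthogonal eigenvector matrix of $H=h(T)$, $W$ is orthogonal, and $\|W-I\|_F\le\eta/2$. By Proposition~\ref{prop:tools}(i), we may assume that $H$ is a direct sum of unreduced tridiagonal blocks. The eigenvalues of each block are simple, lie in $(-1,1)$ and are at least $\gamma$ apart. Put $\delta=\eta\gamma/(128n)$; repeated squaring gives $\eta$ in $O(\log b)$ operations.

\emph{Eigenvalues.} Let $\psi$ be the characteristic polynomial of a block $H_0$. Use Sturm counts as in Lemma~\ref{lem:order}, on a grid of spacing $\gamma/(8n)$. For each root $\mu$ of $\psi$ they give a point $s$ whose error $e=s-\mu$ satisfies $|e|\le\gamma/(8n)$. This costs $O(n^3)$ over all blocks. If $e\ne0$, then $\psi'(s)/\psi(s)=1/e+S$ with $|S|\le2n/\gamma$. A Newton step replaces $e$ by $e^2S/(1+eS)$, whose absolute value is at most $4ne^2/\gamma$. So the quantity $4n|e|/\gamma\le1/2$ is replaced by at most its square. After $\lceil\log_2(b+5)\rceil$ steps, $|e|\le\delta$. All Newton steps together cost $O(n^2\log b)$. The point $\nu_l$ nearest to $s$ gives the correct label.

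\emph{Eigenvectors.} Let $z=s+2\delta$, so that $\delta\le z-\mu\le3\delta$. Let $v$ be a unit eigenvector of $H_0$ for $\mu$. Then
\[
(\mu-z)(H_0-zI)^{-1}=vv^T+E,\qquad v^TE=0,\qquad \|E\|_2\le6\delta/\gamma .
\]
The longest column of this matrix has norm at least $n^{-1/2}$, and its component orthogonal to $v$ has norm at most $6\delta/\gamma$. So the longest column of $(H_0-zI)^{-1}$, once normalized, is within $9\sqrt n\,\delta/\gamma$ of $v$ or $-v$. A tridiagonal inverse costs $O(n^2)$ operations. In $O(n^3)$ operations we thus obtain a matrix $V(I+F)$, with $V$ as required and $\|F\|_F\le\xi:=9n\delta/\gamma=9\eta/128$.

\emph{Orthogonalization.} The Gram--Schmidt process costs $O(n^3)$ and turns $V(I+F)$ into $J=VW$. Here $I+F=WR$, with $W$ orthogonal and $R$ upper triangular with positive diagonal. We have $\|R^{-1}\|_2\le2$ and
\[
W=R^{-1}+FR^{-1},\qquad W^T=R-W^TF .
\]
So the strictly lower and upper parts of $W$ have Frobenius norms at most $2\xi$ and $\xi$, and $w_{ii}>-\xi$. Then $\sum_i(1-w_{ii}^2)\le5\xi^2$. Since $\xi<1/3$, this forces all $w_{ii}>0$. Hence $\|W-I\|_F^2=2\sum_i(1-w_{ii})\le10\xi^2\le\eta^2/4$.
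\end{proof}

\subsection{Lower bounds}

Let
\[
K=\begin{bmatrix}0&1&0\\1&0&1\\0&1&-1\end{bmatrix}.
\]
Its characteristic polynomial $t^3+t^2-2t-1$ is irreducible over the rationals. Its largest eigenvalue is $\rho=2\cos(2\pi/7)$, and $\|K\|_2<2$. The first part of the next theorem is an analogue of Renegar's lower bound for polynomial zeros \cite{Re}. We prove it by a separation bound for expressions with radicals, in the manner of \cite{BFMS}.

\begin{theorem}\label{thm:lower}
The following hold in the model of Section~\ref{model}.
\begin{itemize}
\item[(i)] If an algorithm with input $K$ and $b$ returns a number within $2^{1-b}$ of $\rho$ after $N$ operations, then $4^N\ge(b-1)/(6\log_2(2b))$.
\item[(ii)] No algorithm with input $A_s=K\oplus(K+sI)$ returns a number within $s$ of $\rho$, for every $s\in(0,1)$, in a number of operations bounded independently of $s$.
\end{itemize}
\end{theorem}

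\begin{proof}
(i) Let $\hgt$ be the absolute logarithmic height. We use three facts from \cite[Chapter~3]{Wa}. A sum, difference, product or quotient of $x$ and $y$ has height at most $\hgt x+\hgt y+\log2$. Next, $\hgt\sqrt x=\frac12\hgt x$. Finally, $\log|x|\ge-\deg(x)\hgt x$ for every nonzero algebraic number $x$.

The inputs have height at most $\log b$. One operation at most doubles the sum of $\log2$ and the largest height so far. So the output $x$ satisfies $\hgt x+\log2\le2^N\log(2b)$. The degree of $x$ is a power of $2$ and is at most $2^N$, so $x\ne\rho$. Since $\hgt\rho\le\log2$, the number $x-\rho$ has height at most $2^{N+1}\log(2b)$. Its degree is at most $3\cdot2^N$. Hence
\[
(b-1)\log2\le-\log|x-\rho|\le6\cdot4^N\log(2b).
\]

(ii) Suppose that such an algorithm exists. Only finitely many computation paths occur, so one of them is followed along a sequence $s_j\to0$. Let $\mathbb E$ be the field of real constructible numbers. We claim that each quantity computed on this path is given, for all large $j$, by a convergent Puiseux series in $s_j$ with coefficients in $\mathbb E$. This holds for the inputs and is preserved by the four arithmetic operations. The argument of a square root is nonnegative along the sequence. Its series is therefore zero or has a positive leading coefficient, and the square root has the same form. This proves the claim.

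The output tends to $\rho$, so $\rho$ is the constant term of its series. But $\rho$ has degree $3$ and does not lie in $\mathbb E$.
\end{proof}

The proof of (i) is unchanged if $K$ is padded with zeros. So for each fixed $n\ge3$, the worst-case number of operations needed for property (ii) of Theorem~\ref{thm:main} is $\Theta(\log\log(1/\eta))$.

Part (ii) explains the need for a different approach to small gaps. For small $s$, the smallest gap of $A_s$ is $s$. The hypothesis of \cite[Theorem~3.10]{CZ} makes the errors in the standard parts smaller than that gap. No rule that computes the tolerance from the input can achieve this at a cost independent of $s$.

\section{Examples}\label{examples}

The following examples are exact calculations. We report no floating-point experiments.

\subsection{Two close standard parts}\label{ex:close}

Let
\[
A=\begin{bmatrix}s&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \hat Q=A+B\varepsilon .
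\]
For $s=0$ the eigenvalues are $\pm\varepsilon$. For $s>0$ they are $s$ and $0$, with zero dual parts.

Run \cite[Algorithm~3]{CZ} with initial thresholds $1$ and tolerance $\eta<1$, and let $0<s\le2\eta$. Its first two steps do nothing, and its third step diagonalizes $B$. The off-diagonal entries then have magnitude $s/2\le\eta$, but the diagonal entries are $s/2\pm\varepsilon$. Both dual parts are wrong by $1=\|B\|_2$. So small off-diagonal entries alone do not imply accurate eigenvalues.

In Proposition~\ref{prop:elim} we have $m(t)=t^2-st$, $Y_2=AB+BA-sB=0$ and $F_2=B$. Therefore
\[
C=0,\qquad X=\frac1s\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\]
and the elimination gives the exact eigenvalues for every $s>0$.

\subsection{Repeated standard parts}

The test matrix of \cite[Section~4.2]{CZ} is unitarily similar to $A+B\varepsilon$, where $A$ is the adjacency matrix of the $5$-cycle and $B=\diag(1,\dots,5)$. The formulas of Proposition~\ref{prop:elim} apply to this $A$ directly, since tridiagonality was used only for the cost. Here $m(t)=(t-2)(t^2+t-1)$, and the elimination gives the rational matrix
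\[
C=3I+\frac15\sum_{j=1}^5(j-3)R_j ,
\]
where $R_j$ is the permutation matrix of the reflection of the cycle that fixes vertex $j$. To check this, note that the symmetries of the cycle span the real matrices that commute with $A$, and that $B-C$ is orthogonal to each of them. The Fourier basis then gives the eigenvalues
\[
2+3\varepsilon,\qquad 2\cos\frac{2\pi k}5+\Big(3\pm\frac1{2\sin(2\pi k/5)}\Big)\varepsilon\quad(k=1,2),
\]
in agreement with the values computed in \cite{CZ}.

\section{Final Remarks}\label{final}

In exact arithmetic, all eigenpairs of a dual quaternion Hermitian matrix can be approximated at a cost that depends only on the order and the accuracy (Theorem~\ref{thm:main} and Corollary~\ref{cor:fast}). The standard parts of the eigenvalues may be equal or arbitrarily close. For fixed $n\ge3$, the dependence on the accuracy has the optimal order in our model (Theorem~\ref{thm:lower}). We do not claim that the dependence on $n$ is optimal. The same proofs apply to dual real symmetric and dual complex Hermitian matrices. With $Q_\I=0$, they give gap-independent forward approximations of the eigenvectors of an ordinary Hermitian matrix.

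Our bounds count operations and do not control the size of the intermediate numbers. Some exactness is unavoidable for a guarantee that covers all inputs. Section~\ref{ex:close} shows that an arbitrarily small change of $Q_{st}$ can move a dual part by $\|Q_\I\|_2$. It remains open how much working precision Algorithm~\ref{alg} needs when the multiplicities and a lower bound on the gaps are known in advance.

\end{document}
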